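\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assm}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\hat w}
\newcommand{\wreg}{w_{\mathrm{reg}}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Cost of Margin Maximization on Separable Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On separable data, gradient descent on the logistic loss converges in direction to the max-margin separator, and the slow growth of the margin is a standard explanation for the benefit of long training. We show that in the basic Gaussian models of classification the effect has the opposite sign. These models include isotropic inputs labeled by a halfspace, with or without noise, and the two-component Gaussian mixture. For every sample size $N\ge2$ and dimension $d\ge2$, given that the support vectors span the data, the expected test error after $t$ steps is \emph{below} that of the limit by $(c+o(1))/\log t$, with $c>0$. The spanning condition can be dropped when $d$ is large relative to $N$, and for noiseless labels when $N$ is large relative to $d$. For the regularization path it is never needed. For the mixture we prove a non-asymptotic form: once the loss certifies zero training error, the expected test error increases along the whole remaining regularization path. The proofs combine the exact joint law of the support vectors and dual variables with a reflection inequality.
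\end{abstract}

\section{Introduction}

The study of implicit bias rests on two steps. The first identifies the solution that an optimization algorithm selects. The second argues that moving toward this solution is good for generalization. For classification, the first step is now well understood. Soudry et al.\ (2018) proved that gradient descent on separable logistic regression converges in direction to the hard margin SVM, at the rate $1/\log t$ for almost every dataset. Margin maximization has since been extended to homogeneous and nearly homogeneous networks (Lyu and Li, 2020; Ji and Telgarsky, 2020; Cai et al., 2025), and convergence in direction to gradient flow on any smooth definable loss (Do et al., 2026).

Less is known about the second step. Soudry et al.\ proposed that the slow growth of the margin helps explain why training long past zero training error is useful. They also advised against stopping merely because the validation loss rises. Margin bounds cannot test this proposal: the iterate and its limit have nearly the same margin, and two upper bounds do not tell us which of two errors is smaller.

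So does the last phase of training, in which the margin is maximized, lower the test error or raise it?

We show that it raises it in the models where one would most expect the SVM to be right, even when the inputs are isotropic and the labels come from a halfspace with no noise. The statements hold at finite sample size and dimension. The reason lies in the bounded correction to the SVM that Soudry et al.\ identified. At finite times, this correction gives extra margin to the support vectors with small dual variables. We prove that, on average, these support vectors lie farther from the true boundary. The limit puts all support vectors at the same margin and so discards this information.

\section{Main Results}

We absorb each label into its input and write $x_n\in\R^d$ for the signed example, $n=1,\dots,N$. Let $X=[x_1,\dots,x_N]$. Throughout, $N,d\ge2$, $Z$ is a standard normal variable with density $\varphi$ and distribution function $\Phi$, and $\varphi_d$ is the standard normal density on $\R^d$.

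\begin{assm}\label{as}
The $x_n$ are independent with density $h(\mu^\top x)\varphi_d(x)$. Here $\mu$ is a unit vector, and $h\ge0$ is non-decreasing and non-constant, with $h(z)\le Ce^{C|z|}$ for some $C$.
\end{assm}

This covers standard Gaussian inputs whose label is $+1$ with probability $F(\mu^\top x)$, for any non-decreasing, non-constant $F$: take $h(z)=F(z)+1-F(-z)$. Logistic labels, probit labels and random label flips are examples. So is the \emph{noiseless model}, $h(z)=2\cdot 1\{z>0\}$. The assumption also covers data with a true margin, $h(z)\propto1\{z>z_0\}$, and the \emph{mixture model} with classes $\mathcal N(\pm\beta\mu,I)$, $\beta>0$, where $h(z)=e^{\beta z-\beta^2/2}$. The test error of $w$ is $R(w)=\PP(w^\top x\le0)$ for a fresh example $x$.

Let $\cL(w)=\sum_n\ell(w^\top x_n)$ with $\ell(z)=\log(1+e^{-z})$. We study gradient descent,
\[
w(0)=0,\qquad w(t+1)=w(t)-\eta\nabla\cL(w(t)),\qquad \eta=\eta_0/\sigma_{\max}^2(X),
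\]
for any fixed $\eta_0\in(0,8)$, which is the range of step sizes in Soudry et al. We also study the regularization path of Rosset et al.\ (2004),
\[
\wreg(t)=\argmin_w\ \cL(w)+\frac{\|w\|^2}{2t}.
\]

On separable data both paths converge in direction to
\[
\wh=\argmin_w\|w\|^2\quad\text{s.t.}\quad w^\top x_n\ge1\ \text{ for all } n.
\]
Let $\gamma=1/\|\wh\|$ be the margin, $\omega=\gamma\wh$ the direction, and $\cS=\{n:\wh^\top x_n=1\}$ the set of support vectors. For almost every separable dataset, the support vectors are linearly independent and $\wh=\sum_{n\in\cS}\alpha_nx_n$ with all $\alpha_n>0$ (Soudry et al., 2018, Appendix B). We only consider such datasets. For $n\in\cS$ put
\begin{equation}\label{eq:g}
p_n=\frac{\alpha_n}{\sum_{m\in\cS}\alpha_m},\qquad H=-\sum_{m\in\cS}p_m\log p_m,\qquad g_n=-\log p_n-H.
\end{equation}
Let $u$ be the unique vector in the span of the support vectors with $u^\top x_n=g_n$ for all $n\in\cS$. Since $\sum_np_nx_n=\gamma\omega$ and $\sum_np_ng_n=0$, we have $u\perp\omega$.

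\begin{lem}\label{lem:path}
There is a vector $r$, in the span of the data and orthogonal to the support vectors, such that as $t\to\infty$
\[
\frac{w(t)}{\|w(t)\|}=\omega+\frac{\gamma(u+r)+o(1)}{\log t},\qquad
\frac{\wreg(t)}{\|\wreg(t)\|}=\omega+\frac{\gamma u+o(1)}{\log t}.
\]
\end{lem}

When the support vectors span the data, $r=0$ and the first formula follows from Theorem 4 of Soudry et al. The vector $u$ depends only on the support vectors, and it accounts for the entire first order gap in the margin. The vector $r$ is left behind by the other examples and has no first order effect on the margin.

Let $K=\min(N,d)$. Let $\cA$ be the event that the data are separable, and $\cA_k$ the event that they are separable with exactly $k$ support vectors. Up to a null set, $\cA_K$ is the event that the support vectors span the data. We write $\E[Y;A]$ for $\E[Y1_A]$. Our main result determines the sign of the effect of $u$ on the test error.

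\begin{thm}\label{thm:main}
Under Assumption \ref{as}, for all $N,d\ge2$ and $1\le k\le K$ there are constants $c_k$ and $b_k$ such that, as $t\to\infty$,
\begin{align*}
\E\big[R(\wreg(t))-R(\wh);\,\cA_k\big]&=-\frac{c_k+o(1)}{\log t},\\
\E\big[R(w(t))-R(\wh);\,\cA_k\big]&=-\frac{c_k+b_k+o(1)}{\log t}.
\end{align*}
They satisfy $c_1=0$, $b_K=0$, and
\[
c_k>0\quad\text{for every } 2\le k\le K.
\]
In particular, for all large $t$,
\[
\E[R(\wreg(t))\mid\cA]<\E[R(\wh)\mid\cA]\qquad\text{and}\qquad\E[R(w(t))\mid\cA_K]<\E[R(\wh)\mid\cA_K].
\]
\end{thm}

The constant $c_k$ comes from $u$ and is given explicitly in eq.~\ref{eq:ck}. The constant $b_k$ comes from $r$. In the overparameterized regime and in the classical regime, $c_K$ outweighs all the $b_k$, and no conditioning is needed.

\begin{thm}\label{thm:uncond}
Under Assumption \ref{as}, suppose that either
\begin{enumerate}
\item[(i)] $d\ge d_0(N,h,\eta_0)$, or
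\item[(ii)] the model is noiseless and $N\ge N_0(d,\eta_0)$,
\end{enumerate}
for suitable thresholds $d_0,N_0$. Then the data are almost surely separable, and
\[
\E R(w(t))=\E R(\wh)-\frac{c+o(1)}{\log t}\qquad\text{with } c>0.
\]
In case (ii), $c\ge\kappa_d\,\E R(\wh)$ for some $\kappa_d>0$ that does not depend on $N$.
\end{thm}

\paragraph{Proof Sketch (full proofs in Appendices \ref{app:path}--\ref{app:uncond})}
Write
\begin{equation}\label{eq:nu}
\mu=\omega\cos\theta+\nu\sin\theta,\qquad \nu\perp\omega,\quad\|\nu\|=1,\quad 0<\theta<\pi.
\end{equation}
The correction $u$ lowers the error when $\nu^\top u>0$. Let $y_n=\nu^\top x_n$ for $n\in\cS$. The true margin of the $n$th support vector is then $\mu^\top x_n=\gamma\cos\theta+y_n\sin\theta$, and the KKT conditions force $\sum_n\alpha_ny_n=0$.

The formula for $\nu^\top u$ contains the inverse of a random Gram matrix. However, the joint density of the support vectors and the dual variables contains the determinant of the same matrix. The product of the two is a polynomial. Averaging it over the directions orthogonal to $\omega$ and $\nu$ leaves a positive multiple of $\sum_ng_ny_n$.

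Since $g_n$ decreases with $\alpha_n$, the main point is that $y_n$ does so too, on average. Suppose $\alpha_i<\alpha_j$ and $y_i<y_j$, and reflect $y$ within the hyperplane $\alpha^\perp$ across $\{y_i=y_j\}$. Apart from exchanging the indices $i$ and $j$, this reflection increases the true margin of \emph{every} support vector. It preserves the Gaussian weight, and $h$ is monotone, so the reflected configuration is at least as likely.

\paragraph{The Remaining Case}
For gradient descent we have not determined the sign of $b_k$ when $k<K$. The vector $r$ depends on the whole trajectory, and the reflection does not apply to it. Thus, when $N$ and $d$ are comparable, our conclusion is complete for the regularization path, but for gradient descent it is conditional on $\cA_K$.

\paragraph{Earlier Comparisons with the Max-Margin Classifier}
It has long been known that Bayesian rules can beat the SVM (Opper and Haussler, 1991; Watkin, 1993; Herbrich et al., 2001). The closest earlier evidence about convex losses concerns the limit $N,d\to\infty$ at a fixed ratio. Bouten et al.\ (1995) used the replica method to find losses that outperform the max-margin rule. Aubin et al.\ (2020) proved asymptotic formulas whose evaluation shows that tuned logistic regression does so. Mignacco et al.\ (2020) showed that strong regularization is best for balanced Gaussian mixtures. For gradient descent, Wu et al.\ (2025) separate the sample complexity of early stopping from that of interpolation in overparameterized models with noisy logistic labels. We know of no earlier result giving the sign of the late phase effect for every $N$ and $d$, or for all monotone models at once.

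\paragraph{A Parallel in Boosting}
Grove and Schuurmans (1998) and Breiman (1999) observed in experiments that increasing the minimum margin of an ensemble need not improve its test error and can worsen it. Reyzin and Schapire (2006) traced Breiman's findings to more complex base classifiers and to the rest of the margin distribution. Theorem \ref{thm:main} proves an effect of this kind with a fixed hypothesis class.

\section{Implications: Margins and Stopping}

By Lemma \ref{lem:path}, along either path the normalized margin is
\[
\min_n\frac{w^\top x_n}{\|w\|}=\gamma\Big(1+\frac{\min_{n\in\cS}g_n+o(1)}{\log t}\Big).
\]
With two or more support vectors, $\min_ng_n<0$ almost surely. Hence the margin and the expected test error both approach their limits from below, on the same time scale. For example, in the setting of Theorem \ref{thm:uncond},
\[
\E R(w(t))<\E R(w(t^2))<\E R(\wh)\qquad\text{for all large } t.
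\]
In case (ii), the relative size of the effect does not vanish as the sample grows. It cannot be attributed to fitting label noise, because there is none.

In these settings, a validation loss that rises late in training is a correct warning about the expected classification error. Moreover, running gradient descent to convergence is never the best choice.

\begin{cor}
Under Assumption \ref{as}, for all $N,d\ge2$ there is a bounded time $\hat t$, depending only on the training data, such that $\E[R(w(\hat t\,))\mid\cA]<\E[R(\wh)\mid\cA]$.
\end{cor}

\begin{proof}
On $\cA_K$, stop at a fixed time for which Theorem \ref{thm:main} gives a strict gain. Otherwise, stop at a fixed time so large that the expected difference from $R(\wh)$ is smaller than this gain.
\end{proof}

\section{Extensions}

\subsection{A non-asymptotic result for Gaussian mixtures}

In the mixture model, the harm begins no later than the point where the loss certifies that the data are separated. We index the regularization path by its norm,
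\[
w_B=\argmin_{\|w\|\le B}\cL(w),\qquad B_0=\inf\{B:\cL(w_B)<\log2\}.
\]
For $B>B_0$ the training error of $w_B$ is zero.

\begin{thm}\label{thm:mix}
In the mixture model, for all $N,d\ge2$ and $\beta>0$, the function
\[
B\mapsto\E\big[R(w_{\max(B,B_0)})\mid\cA\big]
\]
is strictly increasing on $(0,\infty)$.
\end{thm}

The proof is in Appendix \ref{app:mix}.

\subsection{Nearly orthogonal data}

For nearly orthogonal inputs we can locate the best stopping time without any distributional assumption on them. Give $\mu$ the prior $\mathcal N(0,I)$ and suppose the labels are noiseless. The Bayes point $w_{\mathrm{Bayes}}=\E[\mu\mid X^\top\mu>0]$ maximizes the posterior mean of the cosine with $\mu$.

\begin{prop}
Let $X^\top X=I+\epsilon E$, where $E$ is a fixed symmetric matrix with zero diagonal. Let $\varsigma$ be the standard deviation of the entries of $E\one$. Let $w(t)$ follow the gradient flow on $\cL$ from the origin. For fixed $t>0$, define $\lambda$ and $\kappa$ by
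\[
\lambda+e^\lambda-1=t,\qquad\kappa=1-\frac{t}{\lambda(1+e^\lambda)}.
\]
Then, as $\epsilon\downarrow0$,
\[
\angle(w(t),w_{\mathrm{Bayes}})=\epsilon\varsigma\,|\kappa-2/\pi|+O(\epsilon^2),\qquad
\angle(\wh,w_{\mathrm{Bayes}})=\epsilon\varsigma\,(1-2/\pi)+O(\epsilon^2).
\]
\end{prop}

\begin{proof}
It suffices to show that each of the three vectors is a positive multiple of $X(\one-\epsilon\kappa'E\one+O(\epsilon^2))$, with $\kappa'=1$, $\kappa$ and $2/\pi$. For small $\epsilon$ we have $\wh=X(I+\epsilon E)^{-1}\one$, which gives $\kappa'=1$.

With $q=-\ell'$ applied entrywise, the margins $z=X^\top w$ solve $\dot z=(I+\epsilon E)q(z)$. Since $\dot\lambda=q(\lambda)$, linearizing in $\epsilon$ gives $z=\lambda\one+\epsilon tq(\lambda)E\one+O(\epsilon^2)$. Then $w=X(I+\epsilon E)^{-1}z$ gives $\kappa'=\kappa$.

By Gaussian integration by parts, $w_{\mathrm{Bayes}}\propto\sum_nP_nx_n$, where $P_n$ is the probability that $\mu^\top x_l>0$ for all $l\neq n$ given $\mu^\top x_n=0$. The conditional covariance is a principal submatrix of $I+\epsilon E+O(\epsilon^2)$. Expanding the Gaussian density gives
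\[
2^{N-1}P_n=1+\frac{2\epsilon}{\pi}\Big(\sum_{l<m}E_{lm}-(E\one)_n\Big)+O(\epsilon^2),
\]
so $\kappa'=2/\pi$.
\end{proof}

As $t$ runs from $0$ to $\infty$, $\kappa$ runs from $0$ to $1$. To first order, the flow passes through the Bayes point and then moves away from it. The crossing is at $\lambda\approx2.88$, where the average training loss is about $0.055$.

\subsection{Other corrections to the SVM}

The logarithm in eq.~\ref{eq:g} matters only because it is monotone.

\begin{prop}\label{prop:f}
Let $f$ be strictly decreasing on $(0,1]$ with $|f(p)|\le C(1+|\log p|)$. Define $u_f$ like $u$, but with $g_n=f(p_n)-\sum_mp_mf(p_m)$. Under Assumption \ref{as}, for all $N,d\ge2$, the function $\epsilon\mapsto\E[R(\wh+\epsilon u_f)\mid\cA]$ has a strictly negative derivative at $0$.
\end{prop}

\section{Summary}

We determined how the approach to the max-margin separator affects the test error of linear predictors in monotone Gaussian models.
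\begin{enumerate}
\item The part of the late dynamics that closes the margin gap increases the expected test error. This holds at every sample size and dimension, and for each number $k\ge2$ of support vectors separately.
\item The regularization path therefore beats its limit. So does gradient descent when the support vectors span the data, and without conditioning in the two regimes of Theorem \ref{thm:uncond}.
\item For mixtures, the expected error increases along the entire regularization path once the loss certifies zero training error.
\end{enumerate}
Long training does help in other settings, as in the experiments of Soudry et al.\ and in models of grokking (Lyu et al., 2024; Beck et al., 2025). Our results show that the growth of the margin is not, by itself, an explanation of this benefit.

\appendix
\part*{Appendix}

\section{Proof of Lemma \ref{lem:path}, with a uniform bound}\label{app:path}

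To take expectations we need a bound that is uniform in $t$ and integrable over datasets. Let $k=|\cS|$. For $n\notin\cS$ let $\delta_n=\wh^\top x_n-1>0$, and put
\[
\delta=\min\Big(1,\min_{n\notin\cS}\delta_n\Big),\qquad\Lambda=\max_{n\notin\cS}|u^\top x_n|,\qquad
M=\gamma\|u\|+k+\sqrt{N(1+\Lambda)/\delta}.
\]
If $k=N$, then $\delta=1$ and $\Lambda=0$. We write every vector as $w=\lambda\wh+v$ with $v\perp\omega$. The next lemma implies Lemma \ref{lem:path}. The use of convexity to control $v$ follows Ji and Telgarsky (2019, 2021).

\begin{lem}\label{lem:unif}
Along both paths, $\lambda/\log t\to1$. Along gradient descent $v\to u+r$, with $r$ as in Lemma \ref{lem:path}, and along the regularization path $v\to u$. For all $t\ge1$, with $C$ depending only on $\eta_0$,
\begin{equation}\label{eq:dom}
\gamma\|v\|\le CM,\qquad\angle(w,\wh)\log t\le C\big(M+|\log\gamma|+|\log\sigma_{\max}(X)|\big).
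\end{equation}
\end{lem}

\begin{proof}
Let $q_n=-\ell'(w^\top x_n)>0$. Since $\sum_{n\in\cS}p_nw^\top x_n=\lambda$, some margin is at most $\lambda$. Hence, for $\lambda\ge0$,
\begin{equation}\label{eq:speed}
-\gamma\,\omega^\top\nabla\cL(w)\ge\gamma^2\sum_nq_n\ge\tfrac12\gamma^2e^{-\lambda}.
\end{equation}
For $v\perp\omega$, Jensen's inequality gives
\[
T(v):=\sum_{n\in\cS}e^{-v^\top x_n}=e^H\sum_{n\in\cS}p_ne^{-(v-u)^\top x_n}\ge e^H,
\]
with equality exactly when $v-u$ is orthogonal to the support vectors.

For $z\perp\omega$ define $\Gamma_z=e^\lambda[\cL(\lambda\wh+z)-\cL(w)]$. By convexity,
\begin{equation}\label{eq:cvx}
-\nabla\cL(w)^\top(v-z)\le e^{-\lambda}\Gamma_z.
\end{equation}
We have $\ell(s)\le e^{-s}$ and $e^H\le k$. Also $\cL(w)\ge\log(1+e^{-\lambda}T(v))\ge e^{H-\lambda}-k^2e^{-2\lambda}$. Therefore, for $\lambda\ge0$,
\begin{equation}\label{eq:Gam}
\Gamma_0\le N,\qquad\Gamma_u\le k^2e^{-\lambda}+Ne^{\Lambda-\delta\lambda}.
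\end{equation}
For a fixed dataset and bounded $v,z$, as $\lambda\to\infty$,
\begin{equation}\label{eq:Gam2}
\Gamma_z=T(z)-T(v)+O(e^{-\delta\lambda}).
\end{equation}

\emph{Gradient descent.} Let $\Delta$ denote the increment in one step. The loss is $\sigma_{\max}^2/4$-smooth, so the descent lemma gives $\sum_t\|\Delta w\|^2\le C\eta N$. Also $N\gamma^2\le\|X^\top\omega\|^2\le\sigma^2_{\max}$. Together with eq.~\ref{eq:speed}, this gives
\begin{equation}\label{eq:steps}
\gamma^2\sum_t\|\Delta w\|^2\le C,\qquad\tfrac12\eta\gamma^2e^{-\lambda}\le\Delta\lambda\le C,\qquad e^{\lambda(t)}\ge1+\tfrac12\eta\gamma^2t.
\end{equation}
By eq.~\ref{eq:cvx},
\begin{equation}\label{eq:fejer}
\Delta\|v-z\|^2\le2\eta e^{-\lambda}\Gamma_z+\|\Delta w\|^2.
\end{equation}
Taking $z=0$ and summing gives $\gamma^2\|v(t)\|^2\le4N\lambda(t)+C$. So $\gamma\|v\|\le CM$ up to the first time $t_1$ with $\lambda\ge\Lambda/\delta$. After $t_1$ we take $z=u$. By eqs.~\ref{eq:Gam} and \ref{eq:steps}, the total later increase of $\gamma^2\|v-u\|^2$ is at most
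\[
C+4\sum_{t\ge t_1}\big(k^2e^{-\lambda}+Ne^{\Lambda-\delta\lambda}\big)\Delta\lambda\le C(k^2+N/\delta),
\]
where we compared the sum with an integral, using $\Delta\lambda\le C$ and $\delta\le1$. Thus $\gamma\|v\|\le CM$ for all $t$.

Now fix the dataset. Since $v$ is bounded, $\Delta\lambda=O(e^{-\lambda})$, and so $\lambda=\log t+O(1)$. The component of $v$ orthogonal to the support vectors has increments $O(t^{-1-\delta})$. It therefore converges to some $r$, which lies in the span of the data. With $z=u+r$, eqs.~\ref{eq:Gam2} and \ref{eq:fejer} give, for some $c>0$,
\[
\Delta\|v-z\|^2\le-\frac ct\big(T(v)-e^H\big)+O(t^{-1-\delta}).
\]
Hence $\|v-z\|$ converges, and $T(v)\to e^H$ along a subsequence. Along that subsequence $v\to z$, so $v\to z$.

\emph{Regularization path.} Here $w=-t\nabla\cL(w)$, so $\lambda>0$. Eqs.~\ref{eq:speed} and \ref{eq:cvx} give
\begin{equation}\label{eq:reg}
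\gamma^2te^{-\lambda}\le2\lambda,\qquad v^\top(v-z)\le te^{-\lambda}\Gamma_z.
\end{equation}
If $\lambda\le(1+\Lambda)/\delta$, the choice $z=0$ gives $\gamma^2\|v\|^2\le2N(1+\Lambda)/\delta$. Otherwise the choice $z=u$ gives $\gamma^2v^\top(v-u)\le2k^2+2N(1+\Lambda)/\delta$, because $\lambda e^{-\delta\lambda}$ decreases for $\lambda\ge1/\delta$. In both cases $\gamma\|v\|\le CM$.

For a fixed dataset, boundedness of $v$ implies that $te^{-\lambda}/\lambda$ stays between two positive constants. So $\lambda/\log t\to1$. The component of $v$ orthogonal to the support vectors is $O(\lambda e^{-\delta\lambda})$. Eq.~\ref{eq:reg} gives $\Gamma_u\ge-O(1/\lambda)$, so $T(v)\to e^H$ by eq.~\ref{eq:Gam2}. Hence $v\to u$.

Finally, $\angle(w,\wh)\le\min(\pi/2,\gamma\|v\|/\lambda)$. We have $\log t\le\lambda+\log(2/\eta\gamma^2)$ on the first path and $\log t\le2\lambda+\log(2/\gamma^2)$ on the second. This proves the second bound in eq.~\ref{eq:dom}.
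\end{proof}

\section{The law of the support vectors}\label{app:law}

By symmetry, it is enough to describe the event $\cS=\{1,\dots,k\}$. Let $\Omega_k$ be the set of $d\times k$ matrices $Y$ of rank $k$ such that $\alpha=(Y^\top Y)^{-1}\one$ has positive entries. For $Y\in\Omega_k$ put
\[
\gamma=\frac1{\|Y\alpha\|},\qquad\omega=\gamma Y\alpha,\qquad a=\frac{\alpha}{\|\alpha\|},\qquad s=\one^\top a,\qquad\Xi=Y-\gamma\omega\one^\top.
\]
By the KKT conditions, the event agrees up to a null set with
\[
Y=[x_1,\dots,x_k]\in\Omega_k\quad\text{and}\quad\omega^\top x_n>\gamma\ \text{ for all } n>k.
\]
We have $\omega^\top\Xi=0$ and $\Xi a=0$, so we regard $\Xi$ as a linear map $a^\perp\to\omega^\perp$. Determinants, inverses and adjugates of $\Xi^\top\Xi$ are taken on $a^\perp$.

The next formula is of Blaschke--Petkantschin type (cf.\ Miles, 1971). Its determinant plays the same role as in Kac--Rice formulas for empirical risks (Maillard et al., 2020).

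\begin{lem}\label{lem:cov}
The map $(\omega,\gamma,a,\Xi)\mapsto Y=\gamma\omega\one^\top+\Xi$ is a bijection onto $\Omega_k$. Its domain consists of unit vectors $\omega$, numbers $\gamma>0$, unit vectors $a$ with positive entries, and injective maps $\Xi:a^\perp\to\omega^\perp$. Moreover, $\|Y\|_F^2=k\gamma^2+\|\Xi\|_F^2$ and
\[
dY=\gamma^{d-k}s^{d-k+1}\det(\Xi^\top\Xi)\;d\Xi\,da\,d\gamma\,d\omega,
\]
where $da$ and $d\omega$ are surface measures.
\end{lem}

\begin{proof}
Start from a point of the domain. If $Yz=0$, then $\Xi z=0$ and $\one^\top z=0$, so $z=0$. Also $Ya=\gamma s\omega$ and $Y^\top Ya=\gamma^2s\one$. So $Y\in\Omega_k$, and the formulas above recover the point. The norm identity follows from $\omega^\top\Xi=0$.

Let $P$ and $P'$ be the projections onto $\omega^\perp$ and $a^\perp$, and denote variations by dots. The constraints give $\omega^\top\dot\Xi=-\dot\omega^\top\Xi$ and $\dot\Xi a=-\Xi\dot a$. The four orthogonal blocks of $\dot Y$ are therefore
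\begin{align*}
\omega^\top\dot Ya&=s\dot\gamma,&P'\dot Y^\top\omega&=\dot\gamma P'\one-\Xi^\top\dot\omega,\\
P\dot Ya&=\gamma s\,\dot\omega-\Xi\dot a,&P\dot YP'&=\gamma\dot\omega\one^\top P'+P\dot\Xi P'.
\end{align*}
This system is block triangular in $\dot\gamma$, $(\dot\omega,\dot a)$ and $P\dot\Xi P'$. The absolute value of its determinant is
\[
s\left|\det\begin{pmatrix}\gamma sI_{d-1}&-\Xi\\-\Xi^\top&0\end{pmatrix}\right|=s(\gamma s)^{d-k}\det(\Xi^\top\Xi).\qedhere
\]
\end{proof}

In these coordinates $p=a/s$, the vector $g\in a^\perp$ is a function of $a$, and
\begin{equation}\label{eq:u}
u=\Xi(\Xi^\top\Xi)^{-1}g.
\end{equation}
For an $n\times j$ standard Gaussian matrix $G$, we use the standard identities
\begin{equation}\label{eq:wishart}
\E\det(G^\top G)=\frac{n!}{(n-j)!}\quad(j\le n),\qquad\E\adj(G^\top G)=\frac{n!}{(n-j+1)!}\,I\quad(1\le j\le n+1).
\end{equation}
The second follows from the first and rotation invariance.

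Let $\PP_0$ and $\E_0$ refer to standard Gaussian data, that is, to $h\equiv1$.

\begin{lem}\label{lem:mom}
We have $\E_0[M^{3/2};\cA]\le C_Nd^{N+1}$. Under Assumption \ref{as}, the right-hand sides in eq.~\ref{eq:dom} are integrable on $\cA$.
\end{lem}

\begin{proof}
Work under $\PP_0$, conditionally on $\cS=\{1,\dots,k\}$. Given $Y$, the other examples are independent standard Gaussians conditioned on $\omega^\top x_n>\gamma$. Since $u\perp\omega$, the variables $\Lambda$ and $\delta$ are then independent, and $\E_0[\Lambda\mid Y]\le N\|u\|$. Each $\delta_n$ has density at most $\gamma\varphi(\gamma)/\Phi(-\gamma)\le\gamma(\gamma+1)$, so $\E_0[\delta^{-3/4}\mid Y]\le1+4N\gamma(\gamma+1)$. Hence
\[
\E_0[M^{3/2}\mid Y]\le C_N(1+\gamma^2)(1+\|u\|^2).
\]

By Lemma \ref{lem:cov}, $\omega$, $\gamma$ and $a$ are independent. Given these, $\Xi$ has the standard Gaussian law reweighted by $\det(\Xi^\top\Xi)$. Eqs.~\ref{eq:u} and \ref{eq:wishart} give
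\[
\E_0[\|u\|^2\mid\omega,\gamma,a]=\frac{\|g\|^2}{d-k+1}.
\]
The density of $\gamma$ is proportional to $\gamma^{d-k}e^{-k\gamma^2/2}\Phi(-\gamma)^{N-k}$. The last factor is non-increasing, so $\E_0\gamma^2\le d$. The density of $a$ is proportional to $s^{d-k+1}$. It is at most $C_Nd^N$, because $s\le\sqrt k$ everywhere and $s\ge(1-1/d)\sqrt k$ on a set of measure at least $d^{-N}/C_N$. Since $|g_n|\le|\log a_n|+2\log k$, we get $\E_0\|g\|^2\le C_Nd^N$. This proves the first claim.

The variables $\log\gamma$ and $\log\sigma_{\max}(X)$ have all moments on $\cA$ under $\PP_0$. So does the likelihood ratio $\prod_nh(\mu^\top x_n)$, and its moments do not depend on $d$. H\"older's inequality gives the second claim.
\end{proof}

\section{Proof of Theorem \ref{thm:main} and Proposition \ref{prop:f}}

\subsection{The first order term}

If $w$ makes an angle $\theta\in(0,\pi)$ with $\mu$, then $R(w)=\cR(\theta):=\E[h(Z)\Phi(-Z\cot\theta)]$. Differentiating and rescaling $Z$ gives
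\begin{equation}\label{eq:Rprime}
\cR'(\theta)=\frac1{\sqrt{2\pi}}\,\E\big[Z\,h(Z\sin\theta)\big].
\end{equation}
By Assumption \ref{as}, this is bounded, strictly positive, and non-decreasing in $\sin\theta$. In particular, $R$ is Lipschitz on the unit sphere.

From now on $\theta$ and $\nu$ are as in eq.~\ref{eq:nu}. By Lemma \ref{lem:path}, almost surely on $\cA$,
\[
\big(R(w(t))-R(\wh)\big)\log t\ \longrightarrow\ -\cR'(\theta)\,\gamma\,\nu^\top(u+r),
\]
and the same holds for $\wreg$ with $r$ omitted. Lemmas \ref{lem:unif} and \ref{lem:mom} justify dominated convergence. This proves the two expansions in Theorem \ref{thm:main}, with
\begin{equation}\label{eq:cb}
c_k=\E\big[\cR'(\theta)\gamma\,\nu^\top u;\cA_k\big],\qquad b_k=\E\big[\cR'(\theta)\gamma\,\nu^\top r;\cA_k\big].
\end{equation}
On $\cA_1$ we have $u=0$, and on $\cA_K$ we have $r=0$. So $c_1=b_K=0$.

\subsection{Averaging out the Gram matrix}

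Let $k\ge2$. Choose an orthonormal basis of $\omega^\perp$ that begins with $\nu$. The first row of $\Xi$ is then $y=\Xi^\top\nu\in a^\perp$. Let $G$ be the matrix of its other $d-2$ rows. The likelihood ratio of the support vectors is
\begin{equation}\label{eq:F}
\Pi(y)=\prod_{n=1}^kh(b+\sigma y_n),\qquad b=\gamma\cos\theta,\quad\sigma=\sin\theta.
\end{equation}
The other examples contribute the factor $Q^{N-k}$, where $Q=\PP(\omega^\top x>\gamma)>0$ depends only on $\gamma$ and $\theta$. Neither factor depends on $G$.

For any square matrix $A$ we have $y^\top\adj(A+yy^\top)=y^\top\adj(A)$. This follows from the Sherman--Morrison formula when both matrices are invertible, and by continuity in general. By eq.~\ref{eq:u},
\[
\det(\Xi^\top\Xi)\,\nu^\top u=y^\top\adj(yy^\top+G^\top G)\,g=y^\top\adj(G^\top G)\,g.
\]
By eq.~\ref{eq:wishart}, its Gaussian average over $G$ is $\frac{(d-2)!}{(d-k)!}\,y^\top g$. Let $\bar y=\E[y\,\Pi(y)]$, where $y$ is a standard Gaussian vector in $a^\perp$. Lemma \ref{lem:cov} and Fubini's theorem give
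\begin{equation}\label{eq:ck}
c_k=\binom Nk\frac{(d-2)!}{(d-k)!\,(2\pi)^{(d+k-1)/2}}\int\cR'(\theta)\,(\gamma s)^{d-k+1}e^{-k\gamma^2/2}\,Q^{N-k}\;g^\top\bar y\;da\,d\gamma\,d\omega.
\end{equation}
Every factor other than $g^\top\bar y$ is positive.

\subsection{The reflection inequality}

Since $h$ is monotone and non-constant, there is a point $z_0$ such that $h(z)<h(z')$ whenever $z<z_0<z'$.

\begin{lem}\label{lem:refl}
Let $k\ge2$ and let $a\in\R^k$ be a unit vector with distinct positive entries. Let $g\in a^\perp$ satisfy $g_i>g_j$ whenever $a_i<a_j$. Then $g^\top\bar y\ge0$ for all $b\in\R$ and $\sigma>0$ in eq.~\ref{eq:F}. The inequality is strict if $b>z_0$.
\end{lem}

\begin{proof}
Suppose $\varepsilon=a_j-a_i>0$. We first show that $\bar y_i\ge\bar y_j$. Let $e_n$ be the coordinate vectors. The vector $\zeta=e_i-e_j+\varepsilon a$ lies in $a^\perp$, and $\zeta^\top y=y_i-y_j$ for $y\in a^\perp$. The reflection
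\[
y'=y+\tau\zeta,\qquad\tau=2(y_j-y_i)/\|\zeta\|^2,
\]
preserves the Gaussian measure on $a^\perp$ and reverses the sign of $y_i-y_j$.

If $y_i<y_j$, then $\tau>0$ and
\[
y'_i-y_j=y'_j-y_i=\tfrac12\tau\varepsilon(a_i+a_j)>0,\qquad y'_n-y_n=\tau\varepsilon a_n>0\quad(n\ne i,j).
\]
The function $\Pi$ is symmetric and non-decreasing in each coordinate, so $\Pi(y')\ge\Pi(y)$. Therefore
\begin{equation}\label{eq:refl}
\bar y_i-\bar y_j=\E\big[(y_j-y_i)\big(\Pi(y')-\Pi(y)\big);\ y_i<y_j\big]\ge0.
\end{equation}

Suppose now that $b>z_0$. Let $y^0$ be the positive multiple of $a_ia-e_i\in a^\perp$ with $b+\sigma y^0_i=z_0$. Its other coordinates are positive. For $y$ near $y^0$ with $y_i<y_i^0$, we have $b+\sigma y_i<z_0<b+\sigma y'_j$, and every factor of $\Pi(y')$ is positive. So $\Pi(y')>\Pi(y)$ on a non-empty open set, and eq.~\ref{eq:refl} is strict.

Both $g$ and $\bar y$ are thus ordered oppositely to $a$, and both are orthogonal to $a$. Chebyshev's sum inequality gives $\one^\top g\ge0$ and $\one^\top\bar y\ge0$. The lemma now follows from the identity
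\[
k\,g^\top\bar y=(\one^\top g)(\one^\top\bar y)+\sum_{i<j}(g_i-g_j)(\bar y_i-\bar y_j).\qedhere
\]
\end{proof}

The integrand in eq.~\ref{eq:ck} is therefore non-negative almost everywhere, and positive almost everywhere on $\{\gamma\cos\theta>z_0\}$. Hence $c_k>0$, which completes the proof of Theorem \ref{thm:main}. \hfill$\blacksquare$

For Proposition \ref{prop:f}, note that $\angle(\wh+\epsilon u_f,\wh)\le|\epsilon|\gamma\|u_f\|$. The proof of Lemma \ref{lem:mom} shows that $\gamma\|u_f\|$ is integrable. The derivative at $0$ is thus $-\sum_kc_k/\PP(\cA)$, with $c_k$ computed from the new $g$. Lemma \ref{lem:refl} applies to this $g$ as well. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:uncond}}\label{app:uncond}

The data are almost surely separable when $d\ge N$, and also in the noiseless model. Since $r\perp u$, Lemma \ref{lem:unif} gives $\gamma\|r\|\le CM$. By Theorem \ref{thm:main} and eq.~\ref{eq:cb}, the expansion holds with
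\begin{equation}\label{eq:goal}
c=\sum_k(c_k+b_k)\ge c_K-C\sum_{k<K}\E[M;\cA_k].
\end{equation}
We will use that $\bar y$ is continuous in $(a,b,\sigma)$. This follows by dominated convergence, because $h$ has only countably many discontinuities and each $y_n$ has a density.

\subsection{Large dimension}

Fix $N$ and let $d\to\infty$, so that $K=N$. Constants do not depend on $d$. If $X^\top X/d$ is close enough to $I$, then $(X^\top X)^{-1}\one$ has positive entries and $\cA_N$ holds. Bernstein's inequality gives $\PP_0(\cA_N^c)\le Ce^{-c'd}$ for some $c'>0$. Apply H\"older's inequality, with exponents $3/2$, $6$ and $6$, to $M$, the likelihood ratio and the indicator of $\cA_N^c$. By Lemma \ref{lem:mom}, the last sum in eq.~\ref{eq:goal} is exponentially small in $d$.

It remains to show that $c_N$ is not exponentially small. By eqs.~\ref{eq:wishart} and \ref{eq:ck},
\[
c_N=\frac{\PP_0(\cA_N)}{d-1}\;\E\big[\cR'(\theta)\,\gamma\,g^\top\bar y\big].
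\]
In this expectation $\omega$, $\gamma$ and $a$ are independent, $\omega$ is uniform, $N\gamma^2$ is $\chi^2_{d-N+1}$, and $a$ has density proportional to $s^{d-N+1}$. The variable $\gamma\cos\theta$ converges in law to $\mathcal N(0,1/N)$. So with probability bounded away from zero,
\[
\gamma\ge1,\qquad\sin\theta\ge\tfrac12,\qquad\gamma\cos\theta\in[z_0+1,z_0+2].
\]
Given $\epsilon>0$, fix a small closed spherical cap on which the entries of $a$ are positive and distinct and $s\ge e^{-\epsilon}\sqrt N$. Its probability is at least a constant times $e^{-\epsilon d}$. On these events $\cR'(\theta)\gamma\,g^\top\bar y$ is bounded below by a positive constant, by eq.~\ref{eq:Rprime}, Lemma \ref{lem:refl} and compactness. Elsewhere it is non-negative. Hence $c_N\ge c_\epsilon e^{-\epsilon d}/d$ for large $d$, with $c_\epsilon>0$. Taking $\epsilon$ small proves case (i).

\subsection{Large noiseless samples}

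Fix $d$ and let $N\to\infty$, so that $K=d$. Constants do not depend on $N$. Here $\cR(\theta)=\theta/\pi$, and $\omega^\top x$ has density at most $2\varphi<1$. Therefore
\[
1-\theta/\pi-\gamma\le Q\le\min\big(1-\theta/\pi,\ 2\Phi(-\gamma)\big)\le e^{-c'(\gamma+\theta)}
\]
for some $c'>0$.

To bound $c_d$ from below, restrict eq.~\ref{eq:ck} to $\gamma,\theta\in[1/N,2/N]$ and to a fixed closed cap on which $a$ has distinct positive entries. There $Q^{N-d}$ is bounded below. So is $g^\top\bar y$, since it is a positive continuous function of $a$ and $\gamma\cot\theta\in[1/4,2]$. The range of $\omega$ has measure of order $N^{1-d}$, and $\int\gamma\,d\gamma$ is of order $N^{-2}$. With the factor $\binom Nd$, this gives $c_d\ge c''/N$, where $c''>0$ depends only on $d$.

Now let $k<d$ and $W=1+\max_{n\notin\cS}\|x_n\|$. Then
\[
M\le C\sqrt N(1+\gamma)(1+\|u\|)\sqrt{W/\delta}.
\]
Young's inequality, followed by $z\le N^{1/4}+z^5/N$ for $z\ge0$, gives
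\[
\sqrt{W/\delta}\le\delta^{-3/4}+W^{3/2}\le2N^{1/4}+\sum_{n\notin\cS}\Big[\delta_n^{-3/4}1\{\delta_n<1\}+\frac{(1+\|x_n\|)^{15/2}}N\Big].
\]
Integrate the right-hand side over the $N-k$ other examples, each restricted to $\omega^\top x_n>\gamma$. The result is at most $C(N^{1/4}+N\gamma)Q^{N-k-1}$. Next apply Lemma \ref{lem:cov}. We have $\Pi\le2^k$, and $(1+\|u\|)\det(\Xi^\top\Xi)e^{-\|\Xi\|_F^2/2}$ is integrable over $(a,\Xi)$, as in Lemma \ref{lem:mom}. Thus
\begin{align*}
\E[M;\cA_k]&\le CN^{k+3/4}\int_0^\infty\!\!\int_0^\infty\gamma^{d-k}\theta^{d-2}(1+N\gamma)^2e^{-c'(N-k-1)(\gamma+\theta)}\,d\gamma\,d\theta\\
&\le CN^{3/4-2(d-k)}\le CN^{-5/4}.
\end{align*}
By eq.~\ref{eq:goal}, $c\ge c''/(2N)$ for large $N$.

Finally, in a sample of size $N+1$, only a support vector can be misclassified by the SVM trained on the other $N$ examples. This leave-one-out argument gives $\E R(\wh)\le d/(N+1)$, and so case (ii) holds with $\kappa_d=c''/(2d)$. \hfill$\blacksquare$

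\section{Proof of Theorem \ref{thm:mix}}\label{app:mix}

In this appendix $\omega=w_B/B$, and $\theta,\nu$ are defined from this $\omega$ by eq.~\ref{eq:nu}. On separable data $\cL$ has no critical point, so $w_B$ is unique and $\|\omega\|=1$. Put
\[
z=X^\top\omega,\quad\Xi=X-\omega z^\top,\quad q_n=-\ell'(Bz_n),\quad D_n=\ell''(Bz_n)=q_n(1-q_n),\quad\tau=q^\top z,
\]
and $D=\diag(D_n)$. The optimality condition is $Xq=\tau\omega$ with $\tau>0$, or equivalently $\Xi q=0$ with $\tau>0$. The operator $A=\tau I+B\,\Xi D\Xi^\top$ on $\omega^\perp$ is positive definite. By the implicit function theorem, $\omega$ is smooth in $B$ and $d\omega/dB=-A^{-1}\Xi Dz$. Hence, when $0<\theta<\pi$,
\begin{equation}\label{eq:dR}
\frac{d}{dB}R(w_B)=\cR'(\theta)\,\nu^\top A^{-1}\Xi Dz.
\end{equation}

\paragraph{Change of variables.}
Fix $B$. The event $\cA\cap\{B>B_0\}$ is parametrized bijectively by $X=\omega z^\top+\Xi$, where
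\[
\|\omega\|=1,\qquad\sum_n\ell(Bz_n)<\log2,\qquad\omega^\top\Xi=0,\qquad\Xi q=0.
\]
Indeed, the second condition forces all $z_n>0$, so the data are separable and $\tau>0$. Let $P$ and $P'$ project onto $\omega^\perp$ and $q^\perp$. As in Lemma \ref{lem:cov}, and using $\dot q=-BD\dot z$, the blocks of a variation $\dot X$ are
\[
\dot X^\top\omega=\dot z-\Xi^\top\dot\omega,\qquad P\dot X\frac q{\|q\|}=\frac{\tau\dot\omega+B\,\Xi D\dot z}{\|q\|},\qquad P\dot XP'=\dot\omega z^\top P'+P\dot\Xi P'.
\]
The Jacobian is therefore $\|q\|^{1-d}\det A$. Since $D_n\le q_n$, its product with eq.~\ref{eq:dR} is bounded by a polynomial in $B$, $\|z\|$ and $\|\Xi\|$. So Fubini's theorem applies, and for $B_1<B_2$,
\[
\E\big[R(w_{\max(B_2,B_0)})-R(w_{\max(B_1,B_0)});\cA\big]=\int_{B_1}^{B_2}\E\Big[\frac d{dB}R(w_B);\ \cA\cap\{B>B_0\}\Big]dB.
\]

Fix $\omega$ and $z$, with the entries of $z$ distinct. Use an orthonormal basis of $\omega^\perp$ that begins with $\nu$, and let $y$ be the first row of $\Xi$. The likelihood ratio depends on $\Xi$ only through $\exp(\beta\sin\theta\,\one^\top y)$. It therefore suffices to prove
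\begin{equation}\label{eq:mixgoal}
\E\big[\nu^\top\adj(A)\,\Xi Dz\big]>0,
\end{equation}
where the rows of $\Xi$ are independent Gaussian vectors with covariance $P'$, the row $y$ has mean $\beta\sin\theta\,P'\one$, and the other rows have mean zero.

\paragraph{Expansion in minors.}
By Cramer's rule, the quantity in eq.~\ref{eq:mixgoal} is the determinant of $A$ with its first column replaced by $\Xi Dz$. Expanding in powers of $\tau$ and applying the Cauchy--Binet formula, it equals
\[
\sum_{I\subseteq\{2,\dots,d-1\}}\tau^{d-2-|I|}B^{|I|}\sum_{|J|=|I|+1}\Big(\prod_{n\in J}D_n\Big)\det\begin{pmatrix}y_J^\top\\\Xi_{IJ}\end{pmatrix}\det\begin{pmatrix}z_J^\top\\\Xi_{IJ}\end{pmatrix},
\]
where $J\subseteq\{1,\dots,N\}$. Fix $I$ and let $j=|I|$. The product of the two determinants is $y_J^\top\adj(\Xi_{IJ}^\top\Xi_{IJ})z_J$. By eq.~\ref{eq:wishart} and a linear change of variables, its average over $\Xi_{IJ}$ is $j!\,y_J^\top\adj(P'_{JJ})z_J$.

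We have $P'_{JJ}=I-\xi\xi^\top$ with $\xi=q_J/\|q\|$, and its adjugate is $(1-\|\xi\|^2)I+\xi\xi^\top$. Using $q^\top y=0$, the average becomes
\[
\frac{j!}{\|q\|^2}\sum_{i\in J,\ l\notin J}q_lz_i\,(q_ly_i-q_iy_l).
\]
The vector $q_le_i-q_ie_l$ lies in $q^\perp$, so $\E[q_ly_i-q_iy_l]=\beta\sin\theta\,(q_l-q_i)$.

Let $S_{il}\ge0$ be the $j$th elementary symmetric polynomial of $(D_n)_{n\ne i,l}$. Sum over $J$ and pair the terms $(i,l)$ and $(l,i)$. The expectation of the sum over $J$ is
\[
\frac{j!\,\beta\sin\theta}{\|q\|^2}\sum_{i<l}S_{il}\,q_iq_l\,\big[z_i(1-q_i)-z_l(1-q_l)\big]\,(q_l-q_i).
\]
On $z_n>0$, the quantity $z_n(1-q_n)$ is strictly increasing in $z_n$, and $q_n$ is strictly decreasing. Every term is therefore non-negative, and the terms with $j=0$ are positive. This proves eq.~\ref{eq:mixgoal} and the theorem. \hfill$\blacksquare$

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
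\item B. Aubin, F. Krzakala, Y. M. Lu, and L. Zdeborov\'a. Generalization error in high-dimensional perceptrons: Approaching Bayes error with convex optimization. \emph{NeurIPS}, 2020.
\item A. Beck, N. Levi, and Y. Bar-Sinai. Grokking at the edge of linear separability. \emph{ICML}, 2025.
\item M. Bouten, J. Schietse, and C. Van den Broeck. Gradient descent learning in perceptrons: A review of its possibilities. \emph{Physical Review E}, 52, 1995.
\item L. Breiman. Prediction games and arcing algorithms. \emph{Neural Computation}, 11, 1999.
\item Y. Cai, K. Zhou, J. Wu, S. Mei, M. Lindsey, and P. L. Bartlett. Implicit bias of gradient descent for non-homogeneous deep networks. \emph{ICML}, 2025.
\item T. Do, A. Jentzen, and B. Kuckuck. On the gradient conjecture at infinity: Finite spherical length for gradient trajectories of definable potentials. arXiv:2610.29211, 2026.
\item A. J. Grove and D. Schuurmans. Boosting in the limit: Maximizing the margin of learned ensembles. \emph{AAAI}, 1998.
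\item R. Herbrich, T. Graepel, and C. Campbell. Bayes point machines. \emph{JMLR}, 1, 2001.
\item Z. Ji and M. Telgarsky. The implicit bias of gradient descent on nonseparable data. \emph{COLT}, 2019.
\item Z. Ji and M. Telgarsky. Directional convergence and alignment in deep learning. \emph{NeurIPS}, 2020.
\item Z. Ji and M. Telgarsky. Characterizing the implicit bias via a primal-dual analysis. \emph{ALT}, 2021.
\item K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. \emph{ICLR}, 2020.
\item K. Lyu, J. Jin, Z. Li, S. S. Du, J. D. Lee, and W. Hu. Dichotomy of early and late phase implicit biases can provably induce grokking. \emph{ICLR}, 2024.
\item A. Maillard, G. Ben Arous, and G. Biroli. Landscape complexity for the empirical risk of generalized linear models. \emph{Mathematical and Scientific Machine Learning}, 2020.
\item F. Mignacco, F. Krzakala, Y. M. Lu, P. Urbani, and L. Zdeborov\'a. The role of regularization in classification of high-dimensional noisy Gaussian mixture. \emph{ICML}, 2020.
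\item R. E. Miles. Isotropic random simplices. \emph{Advances in Applied Probability}, 3, 1971.
\item M. Opper and D. Haussler. Generalization performance of Bayes optimal classification algorithm for learning a perceptron. \emph{Physical Review Letters}, 66, 1991.
\item L. Reyzin and R. E. Schapire. How boosting the margin can also boost classifier complexity. \emph{ICML}, 2006.
\item S. Rosset, J. Zhu, and T. Hastie. Margin maximizing loss functions. \emph{Advances in Neural Information Processing Systems 16}, 2004.
\item D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. \emph{JMLR}, 19, 2018.
\item T. L. H. Watkin. Optimal learning with a neural network. \emph{Europhysics Letters}, 21, 1993.
\item J. Wu, P. L. Bartlett, M. Telgarsky, and B. Yu. Benefits of early stopping in gradient descent for overparameterized logistic regression. \emph{ICML}, 2025.
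\end{list}}

\end{document}
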